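# The exact range of validity of single-index modulated multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-index modulated (SIM) procedure of Du and Zhang (2014) combines several $p$-values per hypothesis along a direction tuned on the same data. Their main theorem gives asymptotic control of the false discovery rate (FDR) for two $p$-values, weak dependence and a positive fraction of signals. We determine how far this conclusion extends and what replaces it when it fails. Consider $m$ hypotheses, $d$ $p$-values for each, at least $r$ rejections, and a dependence index $\Lambda$, which for jointly Gaussian statistics is the largest eigenvalue of a correlation matrix. With a Gaussian null law, the FDR is controlled if $r\gg\Lambda d\log\log(m/r)$. With any centrally symmetric null density, it is controlled if $r\gg\Lambda d\log(dm/r)$. At the boundary we find the limiting FDR exactly. It is an explicit function of $\Lambda(d-1)\log\log(m/r)/(2r)$ in the Gaussian case. For the least favorable symmetric null it is the same function of $\Lambda\lfloor d/2\rfloor\log(m/r)/r$, provided $\log d\ll\log(m/r)$. Beyond the boundary the FDR can tend to one.

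## 1. Introduction

In many screening studies each hypothesis comes with more than one $p$-value. A gene may be tested for both expression and copy number, and a voxel may be judged by its own statistic and by those of its neighbors. Weighting [14] and filtering [7] use such evidence to gain power while controlling the FDR [6], but they ask that it be independent of the primary statistic under the null.

The SIM procedure of Du and Zhang [12] avoids this requirement. It projects the transformed $p$-values on one direction, estimates the number of false discoveries in one tail by the count in the opposite tail, and selects the direction with the most rejections. Theorem 3 of [12] gives asymptotic FDR control when the null law is centrally symmetric. It covers two $p$-values, weakly dependent tests and a number of rejections proportional to the number $m$ of hypotheses. Several of its ten regularity conditions serve to make the selected direction converge.

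Later work has obtained finite-sample control from null symmetry, first for a fixed score [1, 4] and then for learned scores [17, 20, 23, 24]. These methods restrict how the data enter the score and rely on joint invariance of the null data. Likewise, [3, 16] modify the selection step when a conformal score is chosen by its number of rejections. Under dependence, comparing the two tails can fail even for a fixed score [26].

For the unmodified SIM procedure with $d$ $p$-values, one can appeal to uniform deviation bounds for half-spaces; see [25] and [5, Theorem 1.4]. For independent tests these give control when the number of rejections is much larger than $d\log(em/d)$. They do not cover dependent tests, and they do not locate the point of failure.

We find that point and the FDR at it. There are three results.

1. Theorem 1 is a finite-sample bound on the number of false discoveries, simultaneous over directions and thresholds, under dependence and in every dimension.
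2. Theorem 2 contains Theorem 3 of [12] and extends it to sparse signals, growing dimension and long-range dependence. The selected direction need not converge.
3. Theorem 3 shows that the bound in Theorem 2 is attained. For example, take the normal shift model of [12] with independent tests and $m_1=o(m)$ detectable signals. Then the FDR tends to the nominal level if and only if $m_1\gg d\log\log(m/m_1)$.

Several known ideas enter the proofs. Linear envelopes for false discoveries along one fixed ordering are due to Katsevich and Ramdas [19]. Averaging over nearby directions in place of a union bound is a PAC-Bayesian device [2]. Our brackets for half-spaces adapt random sampling [11], shallow cuttings [21] and the triangulation argument of [9]. The lower bound is a law of Erdős–Rényi type [13].

Section 2 reviews the procedure and states the assumptions. Section 3 gives the finite-sample bound, Section 4 the asymptotic results, and Section 5 a discussion. The proofs are in Appendices A and B.

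## 2. Overview of the procedure and the model

### 2.1. Review of the SIM procedure

There are $m_0$ true nulls and $m_1=m-m_0$ nonnulls. Hypothesis $i$ has $d\ge2$ $p$-values, and
$$Z_i=\big(\Phi^{-1}(1-p_{i1}),\ldots,\Phi^{-1}(1-p_{id})\big)^T .$$
Let $\Theta$ be the set of unit vectors with nonnegative entries. For a unit vector $\theta$, put $y_i=\theta^TZ_i$ and $H(t,\theta)=\{z:\theta^Tz\ge t\}$. The single index of [12] is $1-\Phi(y_i)$.

Write $V(H)$ for the number of null $Z_i$ in a set $H$, and define
$$V(t,\theta)=V\{H(t,\theta)\},\qquad R(t,\theta)=\#\{y_i\ge t\},\qquad B(\theta)=\#\{y_i<0\}+\#\{y_i\le0\}.$$
The mirror count is $N(t,\theta)=\#\{y_i\le -t\}$ for $t\ge0$, and $N(t,\theta)=B(\theta)-\#\{y_i\le t\}$ for $t<0$.

The main theorem of [12] concerns its nonparametric method II. At level $\alpha\in(0,1)$, with tuning level $\alpha'$, it runs as follows.

(a) Maximize $R(t,\theta)$ over $t$ and $\theta\in\Theta$ subject to $mN(t,\theta)/B(\theta)\le\alpha'R(t,\theta)$. Call the resulting direction $\hat\theta$.

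(b) At a data-driven $\lambda\ge0$, set $\hat\pi_0=\{m-R(\lambda,\hat\theta)\}/[m\{1-N(\lambda,\hat\theta)/B(\hat\theta)\}]$.

(c) Take the smallest $\hat t$ with $\hat\pi_0\,mN(\hat t,\hat\theta)/B(\hat\theta)\le\alpha R(\hat t,\hat\theta)$, and reject when $Z_i\in H(\hat t,\hat\theta)$.

Thresholds range over the observed projections, and nothing is rejected if none qualifies. Put $\hat R=R(\hat t,\hat\theta)$, $\mathrm{FDP}=V(\hat t,\hat\theta)/(\hat R\vee1)$ and $\mathrm{FDR}=E(\mathrm{FDP})$.

We use only two features of this procedure. Call any data-dependent pair $(\hat t,\hat\theta)$ with $\hat\theta\in\Theta$ a *SIM rule* if
$$N(\hat t,\hat\theta)\le\{\alpha+o_P(1)\}\hat R\quad\text{on }\{\hat R>0\}.$$
Call it *greedy* if, for each fixed $\beta<\alpha$, with probability tending to one,
$$\hat R\ge\max\{R(t,\theta):\theta\in\Theta,\ t\ge0,\ N(t,\theta)\le\beta R(t,\theta)\}.$$

### 2.2. Assumptions

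Everything except $\alpha$ may vary with $m$.

**(A1)** The null $Z_i$ have a common law $P_0$, which has a density and is invariant under $z\mapsto-z$. In asymptotic statements, $\liminf m_0/m>0$.

**(A2)** For some $\Lambda\in[1,m]$ and all nonnegative measurable $f_i$,
$$E\prod_{i\text{ null}}f_i(Z_i)\le\prod_{i\text{ null}}\{Ef_i(Z_i)^\Lambda\}^{1/\Lambda}.$$

**Remark 1.** Independent nulls have $\Lambda=1$. If the nulls split into $\Lambda$ classes, each consisting of independent vectors, then (A2) follows from Hölder's inequality, as in [18].

Suppose the nulls are jointly Gaussian with marginal law $N(0,\Sigma)$. By [10, Theorem 1(i)], (A2) holds with $\Lambda$ equal to the largest eigenvalue of the covariance matrix of the stacked vectors $\Sigma^{-1/2}Z_i$. For instance, if $\operatorname{Cov}(Z_i,Z_j)=\Gamma_{ij}\Sigma$ with $|\Gamma_{ij}|\le(1+|i-j|)^{-\gamma}$ and $0<\gamma<1$, then $\Lambda=O(m^{1-\gamma})$.

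We treat two cases together. In each, $L(x)$ measures the cost of searching over half-spaces of null mass $1/x$, and $d_*$ is a remainder term.

| Case | Null law | $L(x)$, $x\ge1$ | $d_*$ |
|---|---|---|---|
| (G) | $N(0,\Sigma)$, with $\Sigma$ positive definite and unknown | $\frac{d-1}{2}\log\log(e^ex)$ | $d$ |
| (S) | any law in (A1) | $\lfloor d/2\rfloor\log(ex)$ | $d\log d$ |

The next proposition connects method II with the definitions above. It involves the uniform law
$$\sup_{\theta\in\Theta,\,t\in\mathbb R}\big|V(t,\theta)-m_0P_0\{H(t,\theta)\}\big|=o_P(m)\tag{2.1}$$
and the one-sidedness condition
$$\sup_{\theta\in\Theta,\,0<\lambda\le\infty}\ \sum_{i\text{ nonnull}}\{1(-\lambda<y_i<0)-1(0<y_i<\lambda)\}\le o_P(m).\tag{2.2}$$
Condition (2.2) is automatic when $m_1=o(m)$. It also holds under the conditions of [12], where (C5) makes all nonnull projections nonnegative.

**Proposition 1.** *Assume (A1).*

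(i) *If (A2) holds and $\Lambda d_*=o(m)$, then (2.1) holds.*

(ii) *Under (2.1) and (2.2), method II is a SIM rule, whether or not $\hat\pi_0$ is capped at one.*

(iii) *Under (2.1) and $m_1=o(m)$, method II is greedy if $\alpha'=\alpha$ and $\hat\pi_0$ is capped at one. Without the cap, it is greedy if $\alpha'\uparrow\alpha$ slowly enough.*

## 3. A simultaneous bound on false discoveries

Theorem 1 bounds the false discoveries by the observable mirror count. It makes no assumption on the nonnull vectors.

**Theorem 1.** *Assume (A1) and (A2), in case (G) or (S). For $a,\eta\in(0,1)$ there is a constant $C=C(a,\eta)$ with the following property. Let $\Lambda\le r\le m$ and $u>0$. With probability at least $1-e^{-u}$, for all unit vectors $\theta$ and all $t\ge0$,*
$$V(t,\theta)\log(1+a)+N(t,\theta)\{\log(1-a)-\eta\}\le\eta r+\Lambda\{(1+\eta)L(m/r)+Cd_*+u\}.\tag{3.1}$$

**Remark 2.** Given $\gamma>0$, take $r=\Lambda$ and choose first $a$ and then $\eta$ small. Then (3.1) gives
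$$V(t,\theta)\le(1+\gamma)N(t,\theta)+C_\gamma\Lambda\{L(m/\Lambda)+d_*+u\}.$$
Consider any rule that rejects only when $t\ge0$ and the right side is at most $\alpha R(t,\theta)$. It has $\Pr(\mathrm{FDP}>\alpha)\le e^{-u}$ for every $m$, however the direction is chosen.

## 4. Asymptotic behavior of the FDR

### 4.1. Control of the FDR

For $v\ge w>0$, define
$$J(v,w)=v\log\frac{2v}{v+w}+w\log\frac{2w}{v+w}.$$
This function is homogeneous of degree one, vanishes at $v=w$, and is strictly increasing in $v$. Put
$$Q(\kappa)=\max\{q\in[\alpha,1]:J(q,\alpha)\le\kappa\},$$
so that $Q(0)=\alpha$.

Let $r\le m$ be a deterministic sequence that bounds the number of rejections from below, in the sense that
$$\Pr\{0<\hat R<(1-\varepsilon)r\}\to0\quad\text{for every }\varepsilon>0.\tag{4.1}$$

**Theorem 2.** *Assume (A1), and consider any SIM rule satisfying (4.1).*

(i) *Assume (A2), in case (G) or (S). If $\Lambda d_*/r\to0$ and $\Lambda L(m/r)/r\to\kappa<\infty$, then*
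$$\mathrm{FDP}\le Q(\kappa)+o_P(1),\qquad\limsup_{m\to\infty}\mathrm{FDR}\le Q(\kappa).$$
*In particular, $\limsup\mathrm{FDR}\le\alpha$ if $\Lambda d\log\log(e^em/r)=o(r)$ in case (G), or if $\Lambda d\log(dm/r)=o(r)$ in case (S).*

(ii) *If $\liminf r/m>0$, then (2.1) alone gives $\mathrm{FDP}\le\alpha+o_P(1)$ and $\limsup\mathrm{FDR}\le\alpha$.*

**Remark 3.** Part (ii) contains Theorem 3 of [12]. Lemma 1 of that paper gives (2.1), and the proof of its Theorem 3 shows that $\hat R/m$ stays bounded away from zero. Part (i) reaches much sparser problems. For independent bivariate normal nulls, it replaces $r\asymp m$ by $r\gg\log\log m$.

### 4.2. The exact limit

We next show that Theorem 2(i) cannot be improved. Let $\Lambda$ be an integer dividing $m_0$. Let the null vectors consist of $m_0/\Lambda$ independent draws from $P_0$, each repeated $\Lambda$ times. Then (A2) holds, and $\Lambda=1$ gives independent nulls.

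In case (G) we use the normal shift model:

**(M)** $P_0=N(0,\Sigma)$, where $\Sigma$ has bounded condition number. The nonnull vectors are independent of the null vectors, and each has law $N(\mu,\Sigma)$. The vector $\Sigma^{-1}\mu$ has nonnegative entries, and $\mu^T\Sigma^{-1}\mu\ge(2+\varepsilon_0)\log(m/m_1)$ for a fixed $\varepsilon_0>0$.

Thus the best direction belongs to $\Theta$, and the signals lie above the usual threshold for recovery.

**Theorem 3.** *Suppose that $m_1=o(m)$, $\Lambda d_*=o(m)$ and*
$$\Lambda L(m/m_1)/m_1\to\kappa_1\in[0,\infty].$$
*If $\kappa_1<\infty$, let $q\in[\alpha,1)$ be the unique solution of*
$$J(q,\alpha)=\kappa_1(1-q).\tag{4.2}$$
*If $\kappa_1=\infty$, which by convention includes $m_1=0$, let $q=1$.*

(i) *In case (G), under (M), every greedy SIM rule has $\mathrm{FDP}\to q$ in probability, and hence $\mathrm{FDR}\to q$.*

(ii) *In case (S), suppose also that $\log d=o\{\log(m/m_1)\}$. There is a sequence of null laws satisfying (A1) for which the same conclusion holds whenever the nonnull vectors lie in $[1,\infty)^d$.*

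*In both cases, if $\kappa_1<\infty$, then $\hat R/m_1\to1/(1-q)$ in probability.*

**Remark 4.** With $r=m_1/(1-q)$, these models satisfy (4.1) and have $\kappa=J(q,\alpha)$. Hence the bound $Q(\kappa)$ is attained for every $\kappa$ at which it is below one. Passing to subsequences shows that, in these models,
$$\mathrm{FDR}\to\alpha\quad\Longleftrightarrow\quad \frac{m_1}{\Lambda L(m/m_1)}\to\infty .$$
The inflation at the boundary is substantial. For $\alpha=0.05$ and $\kappa_1=0.1$, equation (4.2) gives $q\approx0.25$.

## 5. Discussion

The cost of tuning the direction is the logarithm of the number of essentially different rejection regions. Gaussian half-spaces at distance $\tau\approx\{2\log(m/r)\}^{1/2}$ from the origin become nearly disjoint once their directions differ by a little more than $1/\tau$. There are then about $\tau^{d-1}$ of them, which explains the iterated logarithm. A general symmetric law can distinguish about $(m/r)^{\lfloor d/2\rfloor}$ regions. Dependence multiplies either cost by at most $\Lambda$.

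Some questions remain. Sharpness in $\Lambda$ is a worst-case statement, and particular dependence structures may cost less. In case (S) we have not found the exact boundary when $\log d$ is of order $\log(m/r)$ or larger. The constant in Remark 2 has not been evaluated numerically. Finally, we do not treat the parametric method I of [12].

## Appendix A: Proofs of main results

Taking $f_i=e^{G/\Lambda}$ in (A2) gives, for every bounded measurable $G$,
$$E\exp\Big[\Lambda^{-1}\Big\{\sum_{i\text{ null}}G(Z_i)-m_0\int(e^G-1)\,dP_0\Big\}\Big]\le1.\tag{A.1}$$

Let $\sigma$ be the uniform law on the unit sphere. A cap of angular radius $\rho\le\pi$ has measure $\int_0^\rho\sin^{d-2}\big/\int_0^\pi\sin^{d-2}$. Concavity of the sine therefore gives
$$(\rho/\pi)^{d-1}\le\sigma(\text{cap})\le\rho^{d-1}.\tag{A.2}$$
We also use $L(x)\ge d/4$, and $L(cx)\le L(x)+d\log c$ for $c\ge1$.

The first lemma handles half-spaces of approximately equal mass.

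**Lemma 1.** *Assume (A1) and (A2). Given $A\ge1$ and $\eta\in(0,1)$, there are $\varepsilon\in(0,1/7)$ and $C$, depending only on $A$ and $\eta$, with the following property. Let $|b_1|,|b_2|\le A$, $0<p\le1/2$ and $u>0$. With probability at least $1-e^{-u}$, every $H=H(t,\theta)$ with $t\ge0$ and $(1-\varepsilon)p\le P_0(H)\le p$ satisfies*
$$b_1V(H)+b_2V(-H)\le m_0p(e^{b_1}+e^{b_2}-2+\eta)+\Lambda\{(1+\eta)L(1/p)+Cd_*+u\}.$$

*Proof.* Put $F_H=b_11_H+b_21_{-H}$, and let $C_A$ denote constants depending only on $A$. By (A1), $\int(e^{F_H}-1)\,dP_0=P_0(H)(e^{b_1}+e^{b_2}-2)$. Suppose that $|G|\le C_A$ and that $\int|G-F_H|\,dP_0\le C_A\varepsilon p$ for some $H$ as in the statement. For small $\varepsilon$, it follows that
$$\int(e^G-1)\,dP_0\le p(e^{b_1}+e^{b_2}-2+\eta).\tag{A.3}$$

*Case (S).* Take the brackets $H^-\subset H^+$ of Lemma 3 in Appendix B, keeping only those that enclose some $H$ as in the statement. In the term of $F_H$ with coefficient $b_j$, replace $H$ by $H^+$ if $b_j\ge0$ and by $H^-$ otherwise. This gives a function $G\ge F_H$ that depends only on the bracket and satisfies (A.3). The logarithm of the number of brackets is at most $(1+\eta)L(1/p)+Cd\log d$. Now apply (A.1), Markov's inequality and a union bound.

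*Case (G).* After a linear change of variables, $\Sigma=I$. Define $\tau\ge0$ by $1-\Phi(\tau)=p$, and put
$$T=1+\tau,\qquad x_\theta(z)=T(\theta^Tz-\tau).$$
For $y\ge0$, the normal hazard rate $\phi(y)/\{1-\Phi(y)\}$ lies between $(1+y)/3$ and $1+y$. Hence the density of $x_\theta$ under $P_0$ is at most $pe^{|x|}$. It also follows that each $H$ in the statement equals $\{x_\theta\ge x_0\}$ for some $x_0\in[0,6\varepsilon]$.

For $j=1,2$, let $f_j$ be the continuous ramp from $0$ to $b_j$ that is linear on one interval and constant on either side of it. Take the interval $[-\varepsilon,0]$ if $b_j\ge0$, and $[6\varepsilon,7\varepsilon]$ if $b_j<0$. Then $f_j\ge b_j1_{[x_0,\infty)}$ for all such $x_0$.

Set
$$\delta=\varepsilon^2,\qquad K=8\log(T/\delta),\qquad\rho=\frac{\delta}{T\sqrt K},\qquad\mathcal E=\{z:\|z\|^2>\tau^2+Kd\}.$$
For small $\varepsilon$, the chi-square Chernoff bound and $e^{-\tau^2/2}\le\sqrt{2\pi}\,Tp$ give
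$$P_0(\mathcal E)\le e^{-\tau^2/2}\{(\tau^2+K)e^{1-K}\}^{d/2}\le e^{-\tau^2/2}(\delta/T)^d\le\varepsilon p.\tag{A.4}$$

Fix $\theta$ and $z\notin\mathcal E$, and write $x=x_\theta(z)$. Let $\vartheta$ be uniform on the cap of radius $\rho$ about $\theta$. Then $\vartheta=\theta\cos\omega+w\sin\omega$, where $\omega\le\rho$, and $w$ is independent of $\omega$ and uniform on the unit sphere of $\theta^\perp$. Thus
$$\xi:=x_\vartheta(z)-x=-T(1-\cos\omega)\,\theta^Tz+T\sin\omega\;w^Tz .$$

The first term is at most $\delta^2(1+|x|)$ in absolute value. The component $z_\perp$ of $z$ orthogonal to $\theta$ satisfies
$$\|z_\perp\|^2\le\tau^2+Kd-(\tau+x/T)^2\le Kd+2|x|.$$
The variable $w^Tz$ is sub-Gaussian with variance proxy $\|z_\perp\|^2/(d-1)$. So the second term is sub-Gaussian with variance proxy $2\delta^2(1+|x|)$. Consequently,
$$(E_\vartheta\xi^2)^{1/2}\le3\delta(1+|x|),\qquad E_\vartheta e^{6|\xi|}\le2e^{42\delta^2(1+|x|)}.$$

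The difference $f_j(x+\xi)-f_j(x)$ vanishes unless $|x|\le1+|\xi|$. Its absolute value is therefore at most $(A/\varepsilon)|\xi|e^{3(1+|\xi|-|x|)}$. The Cauchy–Schwarz and Jensen inequalities give, respectively,
$$E_\vartheta|f_j(x+\xi)-f_j(x)|\le C_A\varepsilon(1+|x|)e^{-(3-21\delta^2)|x|},$$
$$E_\vartheta e^{-2|x+\xi|}\ge e^{-2|x|-6\delta(1+|x|)}.$$
For small $\varepsilon$, the first expectation is at most $C_A\varepsilon$ times the second, uniformly in $x$.

Define
$$g_{j,\vartheta}(z)=f_j\{x_\vartheta(z)\}+C_A\varepsilon e^{-2|x_\vartheta(z)|}+2A1_{\mathcal E}(z),\qquad G_\vartheta(z)=g_{1,\vartheta}(z)+g_{2,\vartheta}(-z).$$
We have shown that $f_j\{x_\theta(z)\}\le E_\vartheta g_{j,\vartheta}(z)$ off $\mathcal E$. On $\mathcal E$ this holds because $|f_j|\le A$. Hence, for each $H$ in the statement with direction $\theta$,
$$F_H(z)\le E_\vartheta G_\vartheta(z)\quad\text{for all }z.\tag{A.5}$$

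By (A.4) and the density bound, $\int|G_\vartheta-F_{H(\tau,\vartheta)}|\,dP_0\le C_A\varepsilon p$. So each $G_\vartheta$ satisfies (A.3). Put
$$\Psi(\vartheta)=\Lambda^{-1}\Big\{\sum_{i\text{ null}}G_\vartheta(Z_i)-m_0p(e^{b_1}+e^{b_2}-2+\eta)\Big\}.$$
By (A.1), Fubini's theorem and Markov's inequality, $\int e^\Psi d\sigma\le e^u$ with probability at least $1-e^{-u}$. On this event, Jensen's inequality and (A.2) bound the average of $\Psi$ over every cap of radius $\rho$ by
$$u+(d-1)\log(\pi/\rho)\le u+(d-1)\{(1+\eta)\log T+C\}\le u+(1+\eta)L(1/p)+Cd.$$
The last step uses $T^2\le2+4\log(1/p)$. Summing (A.5) over the null vectors completes the proof. $\square$

The second lemma supplies the matching lower bound.

**Lemma 2.** *Fix $v\ge w>0$. Let $X_1,\ldots,X_n$ be independent with a common symmetric law $P$, and let $np=k(v+w)/2$ with $k\to\infty$. Suppose there are at least $\exp\{kJ(v,w)\}$ sets $D_j$ such that*
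$$P(D_j)=p,\qquad P(D_j\cap-D_j)=0,\qquad\max_{j\ne l}P(D_j\cap\pm D_l)=o(p).$$
*Let $U_j$ and $U_j'$ count the observations in $D_j$ and $-D_j$. Then some data-dependent index $j^*$ satisfies*
$$E|U_{j^*}-vk|+E|U'_{j^*}-wk|=o(k).$$

*Proof.* Write $J=J(v,w)$ and keep $M=\lceil e^{kJ}\rceil$ of the sets. Put $a=(v-w)/(v+w)$ and
$$S_j=U_j\log(1+a)+U_j'\log(1-a).$$
Let $j^*$ maximize $S_j$, and write $S^*=S_{j^*}$.

The variable $e^{S_j}$ is the likelihood ratio of the product law with marginal $P$-density $1+a(1_{D_j}-1_{-D_j})$. Under that law, $U_j$ and $U_j'$ are binomial with means $vk$ and $wk$, so $S_j/k\to J$ in probability. For $j\ne l$, we have $Ee^{S_j+S_l}=\{1+o(p)\}^n=e^{o(k)}$.

Fix $\eta>0$ and put
$$W=M^{-1}\sum_je^{S_j}1(|S_j-kJ|\le\eta k).$$
Then $EW\to1$ and $EW^2\le e^{\eta k}+e^{o(k)}$. By the Cauchy–Schwarz inequality, $\Pr\{S^*\ge k(J-\eta)\}\ge e^{-\eta k}/3$ eventually. Applying this with arbitrarily small values of $\eta$ shows that
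$$\Pr\{S^*\ge k(J-\eta)\}=e^{-o(k)}\quad\text{for each }\eta>0.\tag{A.6}$$

We now use Bousquet's inequality [8]. Let $Y$ be the maximum of finitely many sums $\sum_if(X_i)$, each having centered terms bounded by $b$ and variance at most $s^2$. Then
$$\Pr(Y\ge EY+x)\le\exp\{-x^2/(2s^2+4bEY+2bx/3)\}.$$
The $S_j$ have a common mean $O(k)$, variance $O(k)$ and bounded terms. Also $ES^*\le\log M=O(k)$ by Jensen's inequality. Hence $\Pr(S^*\ge ES^*+\eta k)\le e^{-ck}$ for some $c=c(\eta,v,w)>0$. Comparison with (A.6) gives $ES^*=\log M-o(k)$.

A union bound gives $\Pr(S^*>\log M+x)\le e^{-x}$, so $E(S^*-\log M)_+\le1$. It follows that $E|S^*-\log M|=o(k)$.

For $|h|\le1$, we have $Ee^{S_j+hU_j}\le\exp\{vk(e^h-1)\}$. The same union bound yields
$$E\{S^*+hU_{j^*}-\log M-vk(e^h-1)\}_+\le1 .$$
Thus $E\{h(U_{j^*}-vk)\}_+\le vkh^2+o(k)$. Use both signs of $h$, divide by $|h|k$, and let $k\to\infty$ and then $h\to0$. The argument for $U'_{j^*}$ is the same. $\square$

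**Proof of Proposition 1.** (i) Fix $p\in(0,1/2]$ and $b\in(0,1)$. Apply Lemma 1 with $(b_1,b_2)=(\pm b,0)$, $\eta=b^2$ and $u=(m/\Lambda)^{1/2}$. With probability tending to one, $|V(H)-m_0p|\le2bm+o(m)$ for all half-spaces with $t\ge0$ and mass $p$. A finite grid of values of $p$ and monotonicity in $t$ give (2.1) for $t\ge0$ and all unit vectors. Monotone limits give the same for open half-spaces, and taking complements covers $t<0$.

(ii) We have
$$\frac{\hat\pi_0m}{B(\hat\theta)}=\frac{m-R(\lambda,\hat\theta)}{B(\hat\theta)-N(\lambda,\hat\theta)}.$$
The numerator minus the denominator is $\#\{0<y_i<\lambda\}-\#\{-\lambda<y_i<0\}$. By (2.1), symmetry and (2.2), this is at least $-o_P(m)$. The denominator is at least $\#\{y_i<0\}\ge m_0/2-o_P(m)$. So the ratio is at least $1-o_P(1)$. Taking $\lambda=\infty$ gives the same bound for $m/B(\hat\theta)$, which covers the capped estimator.

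(iii) When $m_1=o(m)$, the same calculation shows that $m/B(\theta)$ and $\hat\pi_0$ tend to one in probability, uniformly in $\theta$ and $\lambda$. Under either stated choice, $\alpha'\to\alpha$ and $\Pr(\alpha'\hat\pi_0\le\alpha)\to1$.

Consider the pairs with $t\ge0$, $R(t,\theta)>0$ and $N(t,\theta)\le\beta R(t,\theta)$. Raising $t$ to the next observed projection preserves these properties and the value of $R$. With probability tending to one, all such pairs are then feasible in step (a). The maximizer in step (a) remains feasible in step (c), because $\alpha'\hat\pi_0\le\alpha$. $\square$

**Proof of Theorem 1.** Put $b_1=\log(1+a)$ and $b_2=\log(1-a)-\eta$. Then $e^{b_1}+e^{b_2}-2=-2c$ for some $c\in(0,\eta)$. Take $\varepsilon$ from Lemma 1, with $c$ in place of $\eta$.

Let $p_j=(1-\varepsilon)^j/2$, and let $j_0\ge0$ be the first index with $m_0p_{j_0}\le\eta r/2$. For $j\le j_0$ we have $1/p_j\le Cm/r$, so $L(1/p_j)\le L(m/r)+Cd$.

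For $j<j_0$, apply Lemma 1 at $p_j$, with $u$ replaced by $u+C_1+cm_0p_j/\Lambda$. The terms involving $m_0p_j$ cancel. Since $b_2<0$ and $N(t,\theta)\ge V\{-H(t,\theta)\}$, this gives (3.1) for all half-spaces of mass greater than $p_{j_0}$.

Every remaining half-space lies in a parallel one of mass $p_{j_0}$. For these, apply Lemma 1 with coefficients $(b_1,0)$ and with $u+C_1$ in place of $u$. Since $m_0p_{j_0}(a+c)\le\eta r$, we again obtain (3.1).

Because $r\ge\Lambda$, the total failure probability is at most
$$e^{-u-C_1}\Big[1+\sum_{i\ge0}\exp\{-c\eta(1-\varepsilon)^{-i}/2\}\Big].$$
This is at most $e^{-u}$ for a suitable $C_1=C_1(a,\eta)$. $\square$

**Proof of Theorem 2.** In both parts (2.1) holds. By (2.1) and symmetry, the null contribution to $N(t,\theta)$ is $V(t,\theta)+o_P(m)$, uniformly in $t$ and $\theta\in\Theta$. The nonnull contribution is nonnegative. Hence
$$V(\hat t,\hat\theta)\le\{\alpha+o_P(1)\}\hat R+o_P(m).$$
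This proves (ii). It also proves (i) on the event $\hat t<0$, where $\hat R\ge m_0/2-o_P(m)$.

It remains to treat $\hat t\ge0$ and $\hat R>0$, and we may assume $Q(\kappa)<1$. Fix $q\in(Q(\kappa),1]$. Apply Theorem 1 with $a=(q-\alpha)/(q+\alpha)$ and $u=(r/\Lambda)^{1/2}$. Dividing by $\hat R$ and using (4.1), we get
$$\mathrm{FDP}\,\log(1+a)+\alpha\log(1-a)\le\kappa+\eta(2+\kappa)+o_P(1).$$
If $\mathrm{FDP}\ge q$, the left side is at least $J(q,\alpha)>\kappa$. Taking $\eta$ small shows that this event has probability tending to zero. The FDR bounds follow because $\mathrm{FDP}\le1$. $\square$

**Proof of Theorem 3.** We first prove the following claim.

*Claim.* Suppose that $m/r\to\infty$ and $\Lambda L(m/r)/r\to\kappa<\infty$. Fix $v\ge w>0$ with either $J(v,w)<\kappa$ or $v=w$. There is a random half-space $H^*=H(t,\theta)$, with $\theta\in\Theta$ and $t>0$, such that
$$V(H^*)=vr+o_P(r),\qquad V(-H^*)=wr+o_P(r).\tag{A.7}$$
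If $r=m_1$, then $H^*$ also contains all but $o_P(r)$ nonnull vectors.

Put $n=m_0/\Lambda$, $k=r/\Lambda$, $p=r(v+w)/(2m_0)$ and $L=L(m/r)$. Then $L/d\to\infty$ and $k/d\to\infty$. Moreover, $kJ(v,w)\le(1-c_0)L$ eventually, for some $c_0>0$.

*The claim in case (G).* Use the coordinates $\Sigma^{-1/2}z$. The allowed directions are then the unit vectors in the convex cone $\mathcal K=\Sigma^{1/2}[0,\infty)^d$. Bounding a Gaussian density from below gives
$$\sigma(\mathcal K)=\Pr\{N(0,\Sigma^{-1})\in[0,\infty)^d\}\ge2^{-d}\operatorname{cond}(\Sigma)^{-d/2}.$$

The unit vector $\nu$ proportional to $\Sigma^{-1/2}\mu$ lies in $\mathcal K$. If $m_1=0$, take any unit vector $\nu\in\mathcal K$. Fix $c\in(0,1/2)$ with $(1-c^2)(2+\varepsilon_0)>2$, and let $\Theta_0$ consist of the unit vectors of $\mathcal K$ within angle $\arcsin c$ of $\nu$. The set $\{\nu+cz:z\in\mathcal K,\ \|z\|\le1\}$ lies in the cone over $\Theta_0$ and in the ball of radius 2. Comparing volumes gives
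$$\sigma(\Theta_0)\ge(c/2)^d\sigma(\mathcal K)=e^{-O(d)}.$$

Define $\tau$ by $1-\Phi(\tau)=p$, so that $\tau^2\sim2\log(m/r)$, and put $\gamma=(\log\tau)/\tau$. Take a maximal subset of $\Theta_0$ whose pairwise angles are at least $\gamma$. By (A.2), its size is at least
$$\sigma(\Theta_0)\gamma^{-(d-1)}=e^{\{1-o(1)\}L}.$$

For distinct $\theta,\theta'$ in this subset, $\|\theta\pm\theta'\|\le2\cos(\gamma/2)$. Therefore
$$P_0\{H(\tau,\theta)\cap\pm H(\tau,\theta')\}\le1-\Phi\Big(\frac{\tau}{\cos(\gamma/2)}\Big)\le p\,e^{-\tau^2\gamma^2/8}=o(p).$$
Lemma 2 now gives (A.7), with $H^*$ depending only on the null vectors.

Suppose $r=m_1$. For every direction in $\Theta_0$, a nonnull projection has variance one and mean at least $\{(1-c^2)(2+\varepsilon_0)\log(m/r)\}^{1/2}$. This exceeds $\tau$ by an amount tending to infinity. Independence from $H^*$ and Markov's inequality give the last assertion of the claim.

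*The claim in case (S).* We use the classical configuration of orthogonal circles. Put $\ell=\lfloor d/2\rfloor$. Let $P$ be the equal mixture of the uniform laws on the unit circles in the coordinate planes $(1,2),\ldots,(2\ell-1,2\ell)$.

For large $m$, the first quadrant of each circle contains at least $1/(5p)$ disjoint arcs of half-angle $\pi p$. Each has $P$-mass $p/\ell$, and $\log\{1/(5p)\}=\{1-o(1)\}L/\ell$. Apply Lemma 2 to each circle, with $(k/\ell,p/\ell)$ in place of $(k,p)$.

Let $\theta_j\in\mathbb R^2$ be the center of the arc chosen on circle $j$. Set
$$\theta=\ell^{-1/2}(\theta_1,\ldots,\theta_\ell),\qquad t=\ell^{-1/2}\cos(\pi p),$$
appending a zero coordinate if $d$ is odd. Then $H(t,\theta)$ cuts out exactly the chosen arcs. The expected errors in Lemma 2 are the same for all circles, so summing them gives (A.7). Since $\theta\in\Theta$ and $t\le1$, this half-space contains $[1,\infty)^d$.

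To obtain a density, add independent $N(0,s_m^2I)$ noise to the $n$ draws. For each $m$ there are finitely many candidate half-spaces, and their boundaries have $P$-mass zero. So if $s_m$ is small enough, none of the relevant counts changes, with probability tending to one. Only countably many pairs $(v,w)$ are needed below, and a diagonal choice of $s_m$ serves them all. The law $P_0=P*N(0,s_m^2I)$ satisfies (A1), and the claim is proved.

*The case $\kappa_1<\infty$.* For rational $\varepsilon\in(0,1)$, apply the claim with $r=m_1$ and
$$(v,w)=\frac{1-\varepsilon}{1-q}\,(q,\alpha).$$
By (4.2), $J(v,w)=(1-\varepsilon)\kappa_1$, and $v=w$ if $\kappa_1=0$. At $H^*$ we have $R/m_1\to1+v$ and $N/m_1\to w$ in probability, where $w/(1+v)<\alpha$. Greediness, followed by $\varepsilon\downarrow0$, gives
$$\hat R/m_1\ge1/(1-q)-o_P(1).\tag{A.8}$$
Thus $\mathrm{FDP}\ge1-m_1/\hat R\ge q-o_P(1)$.

By (A.8), condition (4.1) holds with $r=m_1/(1-q)$. For this $r$,
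$$\Lambda L(m/r)/r\to\kappa_1(1-q)=J(q,\alpha).$$
Also $\Lambda d_*/r\to0$, because $d_*=o\{L(m/r)\}$. Theorem 2 gives $\mathrm{FDP}\le q+o_P(1)$. Since $\hat R(1-\mathrm{FDP})\le m_1$, the reverse of (A.8) follows as well.

*The case $\kappa_1=\infty$.* Let $r$ solve $r=\Lambda L(m/r)$. Since $\Lambda d=o(m)$, a solution in $(0,m]$ exists for large $m$, and $m/r\to\infty$. Moreover, $m_1=o(r)$. Otherwise $r\le Cm_1$ along a subsequence, which would keep $\Lambda L(m/m_1)/m_1$ bounded there.

Choose $v>0$ with $J(v,\alpha v/2)<1$, and apply the claim with $w=\alpha v/2$. At $H^*$ we have $R/r\to v$ and $N/r\to\alpha v/2$ in probability. Greediness gives $\hat R\ge\{v-o_P(1)\}r$, and so $\mathrm{FDP}\ge1-m_1/\hat R\to1$ in probability. $\square$

## Appendix B: Brackets for half-spaces of small mass

We use two classical facts.

- Let a class of sets have VC dimension $h$, let $0<\gamma\le1/2$, and draw $n\ge C(h/\gamma)\log(1/\gamma)$ independent points, where $C$ is a large absolute constant. With probability at least $0.9$, every set of mass at least $\gamma$ contains a sample point, and every set of mass at most $\gamma$ contains at most $2n\gamma$ sample points [15, 25].
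- A $d$-dimensional polytope with at most $n$ vertices has at most $2n^{\lfloor d/2\rfloor}$ facets. This is a weak form of the upper bound theorem [22].

**Lemma 3.** *Let $P_0$ have a density on $\mathbb R^d$, and let $p,\varepsilon\in(0,1/2]$. There are $M$ pairs of sets $H^-\subset H^+$ with $P_0(H^+\setminus H^-)\le\varepsilon p$, such that every closed half-space $H$ of mass at most $p$ satisfies $H^-\subset H\subset H^+$ for some pair, and*
$$\log M\le\lfloor d/2\rfloor\log(1/p)+C_\varepsilon\,d\log\{d\log(e/p)\}.$$

*Proof.* For a large absolute constant $C_0$, put
$$k=\big\lceil C_0d^3\varepsilon^{-1}\log\{d/(\varepsilon p)\}\big\rceil,\qquad n=\lfloor k/(2p)\rfloor .$$
Half-spaces, and intersections of two half-spaces, have VC dimension $O(d)$. By the first fact, there are points $x_1,\ldots,x_n$ in general position with two properties:

(a) An intersection of two open half-spaces that contains no $x_i$ has mass at most $\varepsilon p/(d+1)^2$.

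(b) A closed half-space of mass at most $p$ contains at most $k$ of the $x_i$.

The hyperplanes $\{(\theta,t)\in\mathbb R^{d+1}:\theta^Tx_i=t\}$ divide $\mathbb R^{d+1}$ into closed pointed cones, which we call cells. Triangulate each cell recursively, by joining one extreme ray to triangulations of the facets that do not contain it. By induction on the dimension, the number of simplicial cones is at most the number of complete flags of faces of the cell. By general position, each extreme ray lies on exactly $d$ hyperplanes. It therefore belongs to $2^dd!$ complete flags in the whole arrangement.

Suppose $H(t,\theta)$ has mass at most $p$. Choose a cell containing $(\theta,t)$, and within it a simplicial cone containing $(\theta,t)$. Let $(\theta_j,t_j)$, $0\le j\le d$, generate this cone, and put
$$H^-=\bigcap_j\{z:\theta_j^Tz\ge t_j\},\qquad H^+=\bigcup_j\{z:\theta_j^Tz\ge t_j\}.$$
Then $H^-\subset H(t,\theta)\subset H^+$. Up to a null set, $H^+\setminus H^-$ is covered by the sets $\{z:\theta_j^Tz>t_j,\ \theta_l^Tz<t_l\}$. None of them contains an $x_i$, because the generators lie in one cell. By (a), $P_0(H^+\setminus H^-)\le\varepsilon p$.

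It remains to count the cones used. Call an extreme ray $(\theta',t')$ *shallow* if $\theta'^Tx_i>t'$ for at most $k$ indices. For a ray of the chosen cell, this strict inequality implies $x_i\in H(t,\theta)$. By (b), every ray of that cell is shallow.

Following [11], retain each $x_i$ independently with probability $1/k$, and fix a shallow ray. With probability at least $k^{-d}(1-1/k)^k\ge k^{-d}/4$, its $d$ defining points are retained and all points strictly beyond its hyperplane are discarded. The ray then gives an oriented facet of the convex hull of the retained points. By the second fact there are at most $2n^{\lfloor d/2\rfloor}$ such facets; if exactly $d$ points are retained, there are two.

Taking expectations, the number of shallow rays is at most $8k^dn^{\lfloor d/2\rfloor}$. Hence
$$M\le8\cdot2^dd!\,k^d(k/p)^{\lfloor d/2\rfloor},$$
which gives the stated bound. $\square$
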